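# Authenticated Byzantine Renaming with $\tilde O(n^{3/2})$ Bits via Self-Elected Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strong, order-preserving renaming in a synchronous complete network of $n$ nodes that do not initially know one another's identities. Messages carry transferable signatures, the Byzantine adversary is static, and there is no shared randomness. The best previous algorithm with polylogarithmic running time in this model, due to Bai, Fu, Wang and Zheng, tolerates $f<(1/3-\delta)n$ faults and sends $\tilde O(n+\min\{nf,T\})$ bits, where $T$ is the number of messages sent by faulty nodes. This is quadratic in the worst case.

We give a randomized algorithm that tolerates $f<(1/2-\delta)n$ faults for any constant $\delta>0$. With high probability it is correct, runs in polylogarithmically many rounds, and makes the correct nodes send $\tilde O(n+\min\{n\sqrt f,T\})$ bits. Its cost is therefore $\tilde O(n^{3/2})$ whatever the faulty nodes do. A variant sends $\tilde O(n+n^{1/3}\min\{nf,T\}^{2/3})$ bits. The same bounds hold for committee election and binary consensus. The algorithms use fixed combinatorial structures whose existence we prove by the probabilistic method.

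## 1 Introduction

In the *renaming* problem [1], $n$ nodes start with distinct identities from a large set $[N]$, and the correct nodes must choose distinct names from a smaller set. A solution is *strong* if the names lie in $[n]$. It is *order-preserving* if the names of correct nodes are ordered as their identities are.

We use the model of Bai, Fu, Wang and Zheng [4].

- The network is complete and synchronous, and $N=n^{O(1)}$. Each link carries $O(\log N)$ bits per round.
- A node knows $n$, $N$ and its own identity. It learns who is behind a link only by receiving a message on it.
- Signed messages can be forwarded and verified. Nobody can forge a signature of a correct node, or sign under an identity that is not in the network.
- The adversary fixes the identities, the wiring and $f$ Byzantine nodes before the execution. We let it be rushing and see all states, including all coins already tossed.

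Cost counts what the correct nodes send. We write $T$ for the number of messages sent by faulty nodes, and set
$$X=\min\{nf,T\}.$$
The nodes know neither $f$ nor $T$. The notation $\tilde O$ hides factors polylogarithmic in $n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. We take $n$ sufficiently large.

With shared randomness, $\tilde O(1)$ rounds and $\tilde O(n)$ bits suffice [4]. Without it, the algorithm of [4] sends $\tilde O(n+X)$ bits, so linearly many talkative faulty nodes make it as expensive as all-to-all communication. This leaves a question: *can fast Byzantine renaming without shared randomness be subquadratic against every adversary?*

### 1.1 Results and Contribution

We show that it can, and we raise the fault tolerance at the same time.

**High-level strategy: self-elected nodes only relay.** In [2, 4], self-elected nodes make decisions, so the correct ones must outnumber their faulty imitators. Our self-elected nodes only pass on signed messages, so one correct relay among many imitators is enough. Decisions are made by a tournament that runs on top of the relays.

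**Contribution I: Renaming without shared randomness.**

**Theorem 1.1.** *In the model above, let $\delta>0$ be a constant and $f<(1/2-\delta)n$. There are two algorithms, using only private randomness, that w.h.p. solve strong, order-preserving renaming in $\tilde O(1)$ rounds. Their message and bit complexities are, w.h.p.,*

1. *$\tilde O(n+\min\{n\sqrt f,\;T\})$ for the first algorithm;*
2. *$\tilde O(n+n^{1/3}X^{2/3})$ for the second.*

Up to polylogarithmic factors, neither bound ever exceeds that of [4]. The first is always $\tilde O(n^{3/2})$. The second is polynomially smaller than that of [4] whenever $X\ge n^{1+\Omega(1)}$. We do not claim that one algorithm attains the minimum of the two.

**Contribution II: Committee election.** The main step is the following.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, and within either of its complexity bounds, the correct nodes can w.h.p. agree on a list of $q=\tilde O(1)$ entries, at least $(1/2+\delta/4)q$ of which are identities of correct nodes. An identity may occur more than once. All correct nodes finish in the same round.*

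**Corollary 1.3.** *Under the same assumptions and within either bound, binary consensus can be solved w.h.p.*

The algorithms use two fixed structures, depending only on $n$, $N$, $\delta$ and $c$, for which we give no efficient construction. The adversary knows them when it chooses the identities and the faulty nodes, so they are not a source of shared randomness. We have not optimized the polylogarithmic factors. We do not know whether $n^{3/2}$ is optimal; the known lower bound for renaming is $\Omega(n)$ [3].

### 1.2 Related Work

**Renaming.** Byzantine renaming in synchronous networks was studied by Okun and Barak [15], by Okun, Barak and Gafni [16], and by Denysyuk and Rodrigues [8]. Their algorithms communicate all-to-all. Subquadratic algorithms appeared in [3, 4]. The table compares strong, order-preserving algorithms.

| | Faults | Rounds | Bits | Randomness |
|---|---|---|---|---|
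| [15] (no signatures) | $<n/3$ | $\tilde O(n)$ | $\tilde O(n^3)$ | none |
| [3] | $<(1/3-\delta)n$ | $\tilde O(f)$ | $\tilde O(n)$ | shared |
| [4] | $<(1/3-\delta)n$ | $\tilde O(1)$ | $\tilde O(n)$ | shared |
| [4] | $<(1/3-\delta)n$ | $\tilde O(1)$ | $\tilde O(n+X)$ | private |
| Theorem 1.1(1) | $<(1/2-\delta)n$ | $\tilde O(1)$ | $\tilde O(n+\min\{n\sqrt f,T\})$ | private |
| Theorem 1.1(2) | $<(1/2-\delta)n$ | $\tilde O(1)$ | $\tilde O(n+n^{1/3}X^{2/3})$ | private |

**Committee election.** Augustine, King, Molla, Pandurangan and Saia [2] introduced election among nodes that do not know one another, at a cost of $\tilde O(n+\min\{T,n^2\})$. They also proved an $\Omega(\sqrt{nT})$ lower bound for agreement that never errs, which does not apply to our Monte Carlo algorithms. Their election, and that of [4], can do without transferable signatures. Ours cannot. Kumar and Molla [14] tolerate $(1/2-\delta)n$ faults with $\tilde O(n)$ messages, but use a global coin and known public keys. When all identities are known in advance, subquadratic election goes back to King, Saia, Sanwalani and Vee [13], whose protocol was later repaired in [5].

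We borrow several ideas:

- small groups acting as virtual parties, from Bracha [6];
- the lightest-bin rule, from Feige [9];
- a tournament wired by samplers, from [13];
- agreement driven by a common coin, from Rabin [17], with the coins supplied by tournament contestants as in King and Saia [12];
- filtering requests through a fixed sampler, as in [11], and checking a set's size by sampling, as in [10];
- doubling, from [2, 4], and bounce forwarding, from [4];
- meeting at a common random intermediary, as in [14].

The new parts are the relay layer, its use in a tournament whose contestants need not know that they have won, and the procedure that announces the result.

## 2 Technical Overview

**Relays.** Suppose that about $K$ correct nodes announce themselves to everybody as relays. A node's identity allows it to serve about a $1/K$ fraction of all addresses. A typical address then has a correct relay and at most about $f/K$ faulty ones. To write to an address or read from it, a node contacts all its relays. The total cost is about $nK+nf/K$, which is of order $n\sqrt f$ for $K=\sqrt f$.

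The nodes never agree on $K$. They use all scales $K=1,2,4,\dots$ at once, and the relays of scale $2K$ are drawn from the nodes that find scale $K$ too crowded. The first scale that few nodes find too crowded therefore has enough correct relays.

**Election.** The nodes are arranged by identity into small overlapping *cells*, and cells are grouped into dyadic *blocks*. Each block holds a short list of contestants. It forms this list by merging the lists of several smaller blocks and keeping the lightest bin. All agreement is carried out by the cells of the block. Contestants only publish random values, which every node does in any case. Winning thus creates no extra work, and the "silencing" of frequent winners examined in [5] is not needed.

**Announcement and renaming.** A few nodes may be unable to afford the relays they need. They learn the winning list by sampling from those who claim to know it, and they check each claim against signatures from random cells. The committee then agrees on the set of identities and hands out ranks.

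## 3 Preliminary

Assume $\delta<1/2$. Let $\ell=\lceil\log_2 n\rceil$, $M=2^\ell$, and $k=\lceil C\log n\rceil$ for a large constant $C$. Set
$$\epsilon=\frac{\delta}{10},\quad \theta=\frac{\delta}{12\ell},\quad \beta=\frac{\theta}{800},\quad \rho=\frac{\epsilon\beta}{5},\quad \lambda=\frac{16k}{\rho},$$
$$\kappa=\frac{12\ln N}{\epsilon},\quad \mu=\Big\lceil \frac{k\kappa}{\rho^2}\Big\rceil,\quad q=\lfloor(1+2\epsilon)\mu\rfloor .$$
Let $D$ be a power of two in $[k/\theta^2,2k/\theta^2]$, and let $P=Dq$. Apart from $M$, these numbers and their reciprocals are $\tilde O(1)$.

Each signed statement names the step and, where relevant, the cell it belongs to. A statement of $\tilde O(1)$ bits is signed and sent in numbered pieces under one serial number. "All nodes" includes the sender.

### 3.1 Cells and Blocks

The *cells* are the numbers $0,\dots,M-1$. A fixed map $\Gamma$ gives each identity a set of cells, and node $x$ is a *member* of the cells in $\Gamma(x)$. A *scale* is a power of two $K\le M$. Node $x$ *$K$-serves* cell $j$ if some cell in $\Gamma(x)$ is congruent to $j$ modulo $K$.

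**Lemma 3.1.** *There is a map $\Gamma$ with the following properties, whichever $n$ identities are present.*

- *(a) Every node is a member of at most $4\mu$ cells.*
- *(b) For every set $S$ of nodes, at most $\beta M$ cells have more than $\mu|S|/n+2\epsilon\mu$ members in $S$, and at most $\beta M$ have fewer than $\mu|S|/n-2\epsilon\mu$.*
- *(c) For every set $J$ of cells, at most $4|J|/\rho$ nodes are members of $\rho\mu$ or more cells of $J$.*
- *(d) For every scale $K$ and every set $W$ of at least $\rho n$ nodes, all but $\beta M$ cells are $K$-served by at least $\rho n/(16K)$ nodes of $W$.*

A *block of level $i$* is a set of cells $\{a2^i,\dots,(a+1)2^i-1\}$. Each block of level $i\ge1$ has a fixed list of $D$ *children*. These are blocks of level $i-1$, counted with multiplicity, and need not be contained in it.

**Lemma 3.2.** *The children can be chosen so that the following hold for every $i\ge1$.*

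- *(a) No block occurs more than $D$ times as a child.*
- *(b) If at most a $\theta$ fraction of the blocks of level $i-1$ are marked, then at most a $\theta/2$ fraction of the blocks of level $i$ have more than $2\theta D$ marked children.*

Both lemmas are proved in Appendix A. A cell *watches* every block that contains it and every child of such a block. In particular, $j$ watches $\{j\}$ and the block of all cells.

### 3.2 Authenticated Broadcast

We use the protocol of Dolev and Strong [7] among at most $q$ participants. In step $r=1,\dots,q$, a participant accepts a value signed by $r$ distinct participants, the sender among them. It countersigns and forwards the first two values it accepts. It outputs the accepted value if there is exactly one, and $\bot$ otherwise.

For any number of faulty participants, the correct ones obtain the same output, and this is the sender's value if the sender is correct. No list of participants is needed. It suffices that the correct participants hear one another and have a common test for whether a signer is a participant.

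## 4 Renaming Algorithm without Shared Random Bits

This section describes the first algorithm. The second differs only in how contacts are chosen (Appendix B). Both follow a fixed schedule.

### 4.1 Relays

**Setup.** For $K=1,2,4,\dots,M$ in turn, each node $x$ does the following.

1. If $K=1$, or if $x$ was swamped at scale $K/2$, then $x$ becomes a *$K$-relay* with probability $\min\{1,\lambda K/n\}$. A $K$-relay announces itself to all nodes.
2. For an integer $y\ge0$, node $x$ calls a cell *$y$-heavy* if more than $y$ of the nodes it just heard announce $K$-serve that cell. It calls a cell *$y$-troubled* if the cell watches a block in which more than $1\%$ of the cells are $y$-heavy.
3. Let $y_x$ be the least $y$ for which fewer than $\rho\mu$ cells of $\Gamma(x)$ are $y$-troubled. Node $x$ is *swamped* at scale $K$ if $y_x>K$. Its *cap* at this scale is $\min\{y_x,K\}$.

The words *heavy* and *troubled*, for $x$ at scale $K$, refer to $y$ equal to the cap. A cell that is not heavy is *light*. If $j$ is light, the *contacts* of $x$ for $j$ at this scale are the announcers it heard that $K$-serve $j$. If $j$ is heavy, $x$ has no contacts for $j$.

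After the last scale, each node draws $k$ uniformly random cells as its *mailboxes*. Its *handle* consists of its identity and its mailboxes.

**Exchanges.** In an *exchange*, every node has one signed *post* and some *queries*. At every scale it sends the post to its contacts for its own cells and for its mailboxes. Queries, also sent at every scale, are of two kinds.

- A query for cell $j$ goes to the contacts for $j$. A relay returns the posts it received in this exchange from members of $j$, provided there are at most $q$.
- A query for a handle goes to the contacts for the mailboxes in that handle. A relay returns the post it received from the identity in the handle.

The length of a post and the number of queries per node have fixed $\tilde O(1)$ bounds, and relays ignore any excess. Each of the author's cells has its own section of the post, large enough for $q$ parallel broadcasts. An exchange takes $\tilde O(1)$ rounds.

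**Cell agreement.** Using exchanges, each member of a cell broadcasts a proposed string to the cell by the protocol of Section 3.2. A bit of the result is $1$ if more than $q/2$ of the broadcast outputs have a $1$ in that position. Each member signs the result and keeps it in its later posts. A value is *certified* for cell $j$ at a given step if more than $q/2$ members of $j$ have signed it for that cell and step.

**Polls.** To *poll* a block, a node queries $k$ cells drawn independently and uniformly from it. For each sample it records the certified value for the step in question. It records a blank if it sees no such value or more than one.

### 4.2 Committee Election

A *roster* is a list of $q$ entries, each a handle or a blank. Rosters are encoded as strings of fixed length, with malformed entries read as blanks. Every cell computes one roster per level. Its members sign these rosters and keep them in their posts.

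**Level 0.** The members of a cell broadcast their handles within the cell. The roster lists the handles obtained, ordered by sender and padded or truncated to length $q$.

**Level $i=1,\dots,\ell$.** Each member $x$ of a cell $j$ does the following, where $B$ is the block of level $i$ containing $j$.

1. *Seats.* It polls each child of $B$ for its roster of level $i-1$. It takes the value returned by more than $k/2$ samples, or an all-blank roster if there is none. Concatenating the results gives $P$ *seats* with entries $E_x(1),\dots,E_x(P)$.
2. *Bins.* Every node in the network posts $P$ fresh independent uniform numbers from $[D]$. For each seat $s$, node $x$ reads the $s$-th number posted by $E_x(s)$ and takes it as the *bin* of $s$, using $1$ if it is unavailable. It proposes the string of all $P$ pairs (entry, bin). The result of cell agreement is the cell's *state*.
3. *Block agreement.* For $s=1,\dots,P$:
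   - Every node in the network posts a fresh uniform threshold from $\{1/3,2/3\}$.
   - Node $x$ reads the threshold $\tau$ of $E_x(s)$, using $1/3$ if it is unavailable, and polls $B$ for the current states.
   - In each bit position, $x$ proposes $1$ exactly when more than $\tau k$ samples returned a $1$ there. Cell agreement gives the new state.
4. *Selection.* The final state assigns each seat an entry and a bin. The new roster consists of the entries in the bin with the fewest seats, padded with blanks. Ties go to the smaller bin number.

### 4.3 Announce the Committee

1. Each node draws $k$ independent uniform *witness cells* and queries them. From now on, it becomes *informed* of a roster when it sees that roster certified at level $\ell$ for more than $k/2$ of its witnesses.
2. A node that is now informed of a roster containing its own identity becomes a *server* and announces this to all nodes. Then every node, for each of its cells, sends its signed roster of level $\ell$ to the nodes on that roster that announced. From now on, a server answers one witness list per node per step. For each listed cell, it returns a certificate for its roster if it has one.
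3. For $t=0,\dots,\ell-1$:
   - (a) Each uninformed node *volunteers* with probability $\min\{1,k2^t/n\}$, and a volunteer sends its witness list to all nodes. After the answers arrive, the servers and the informed volunteers of this iteration send their roster to all nodes.
   - (b) Each node that is still uninformed draws $k2^t$ independent uniform samples from the senders it heard in (a). It sends its witness list to every node that is on a sampled sender's roster and announced in step 2.

### 4.4 Distribute New Identities

Call the nodes on the final roster *delegates*. They announce themselves, and every node sends them its signed identity. Each delegate *accepts* the signed identities it receives; this is step $0$. Steps $r=1,\dots,q$ are as follows.

1. For each identity it accepted in step $r-1$, a delegate forms an *item*. The item contains the signed identity, the $r-1$ endorsements on which it was accepted, and the delegate's own signed endorsement.
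2. The delegate sends each item to $k$ independent uniformly random nodes. Each node forwards up to $2k$ items per delegate to all delegates. (This is the bounce forwarding of [4].)
3. A delegate accepts a new identity if it carries its owner's signature and endorsements from $r$ distinct delegates.

Finally, each delegate tells each node that contacted it that node's rank among the accepted identities. A node outputs the rank reported by more than $q/2$ roster entries. A delegate's report counts once for each entry it occupies.

## 5 Analysis for the Algorithm

Each probabilistic estimate below is conditional on everything that happened before the relevant coins were tossed, and fails with probability $e^{-\Omega(k)}$. There are polynomially many estimates, so for large $C$ they all hold w.h.p. We assume throughout that they do.

### 5.1 Correctness of the relays

Let $W_K$ be the set of correct nodes swamped at scale $K$, and let $W_{1/2}$ be the set of all correct nodes. Since $y_x\le n\le M$, the set $W_M$ is empty. Let $K^*$ be the first scale with $|W_{K^*}|<\rho n$. In Sections 5.1 and 5.2, heavy, light, troubled and contact refer to this scale. The nodes do not need to know $K^*$.

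**Lemma 5.1.** *After the announcements and the choice of contacts, the following hold.*

- *(a) There is a set of at least $(1-\beta)M$ cells, called live, with this property: if a live cell is light for two correct nodes, then they have a correct relay as a common contact for it.*
- *(b) There are at most $5\rho\mu n$ pairs $(x,j)$ such that $x$ is a correct member of $j$ and $j$ is troubled for $x$.*

*Proof.* By the choice of $K^*$, we have $|W_{K^*/2}|\ge\rho n$. By Lemma 3.1(d), all but $\beta M$ cells are $K^*$-served by at least $\rho n/(16K^*)$ nodes of this set. For such a cell, the probability that none of these nodes becomes a relay is at most $e^{-\lambda\rho/16}=e^{-k}$. A correct relay is heard by everybody, which gives (a).

For (b), each of the fewer than $\rho n$ swamped correct nodes contributes at most $4\mu$ pairs. Every other correct node contributes fewer than $\rho\mu$. ∎

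We use three definitions.

- A correct node is *reachable* if at most $1\%$ of all cells are heavy for it.
- A member $x$ of $j$ is *good in $j$* if it is correct and $j$ is not troubled for it. Such a node is reachable, and $j$ is light for it.
- A cell is *sound* if it is live, has at most $q$ members, and has at least $(1+\delta)q/2$ good members.

All three notions are fixed before any mailbox is drawn.

**Lemma 5.2.**

- *(a) At most $\theta M/200$ cells are unsound.*
- *(b) A reachable node that queries the handle of a reachable node obtains that node's post.*
- *(c) In a sound cell, all good members compute the same results and rosters. If they all propose the same bit in some position, the result has that bit. No other value can be certified, and a correct node for which the cell is light obtains the certified value by querying it.*

*Proof.* (a) We discard four sets of cells, each of size at most $\beta M$:

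- the cells that are not live;
- the cells with more than $q$ members, by Lemma 3.1(b);
- the cells with fewer than $(1/2+\delta-2\epsilon)\mu$ correct members, again by Lemma 3.1(b);
- the cells that are troubled for more than $\epsilon\mu$ of their correct members, of which there are at most $5\rho n/\epsilon=\beta n$ by Lemma 5.1(b).

Every remaining cell has at least $(1/2+\delta-3\epsilon)\mu\ge(1+\delta)q/2$ good members. Finally, $4\beta=\theta/200$.

(b) At least $97\%$ of the cells are live and light for both nodes. One of the $k$ mailboxes is therefore such a cell, and Lemma 5.1(a) applies. The author's signature identifies its post among the answers.

(c) By Lemma 5.1(a), the posts of good members reach every querying correct node for which the cell is light. In particular, good members hear one another. Apply Section 3.2, treating all other members as faulty. The good members then have identical broadcast outputs, so they compute identical results and rosters. The other claims hold because more than $q/2$ members are good and fewer than $q/2$ are not. ∎

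We may therefore speak of *the* state and *the* roster of a sound cell.

### 5.2 Correctness of the committee election process

A roster entry is *good* if it is the handle of a reachable node. A block of level $0$ is *healthy* if its cell is sound. A block of higher level is healthy if at most $1\%$ of its cells are unsound and at most $2\theta D$ of its children are unhealthy.

**Lemma 5.3.** *All sound cells have the same roster $R$ at level $\ell$, and $R$ has at least $(1/2+\delta/4)q$ good entries.*

*Proof.* We establish two claims.

**Claim 5.3.1.** *On each level, at most a $\theta$ fraction of the blocks are unhealthy.*

Level $0$ follows from Lemma 5.2(a). On a higher level, that lemma and Markov's inequality show that at most a $\theta/2$ fraction of the blocks have more than $1\%$ unsound cells. By induction and Lemma 3.2(b), at most a $\theta/2$ fraction have too many unhealthy children. This proves the claim.

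**Claim 5.3.2.** *The sound cells of a healthy block of level $i$ have a common roster with at least $\alpha_iq$ good entries, where $\alpha_i=1/2+\delta/2-3\theta i$.*

At level $0$, the roster of a sound cell contains the handles of all its good members. Now let $B$ be a healthy block of level $i\ge1$. Call the good members of its sound cells *voters*.

A voter polls only blocks that its cell watches, so at most $1\%$ of the cells in a polled block are heavy for it. If that block is healthy, at most $1\%$ of its cells are unsound. Hence, in every poll of a healthy block by a voter,
$$\text{at most }5\%\text{ of the samples are heavy or unsound.}\tag{1}$$
By Lemma 5.2(c), all other samples return the value of the sampled cell.

*Good seats.* Call a seat *good* if it corresponds to a good entry in the common roster of a healthy child. By induction, the number $g$ of good seats satisfies
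$$g\ge(1-2\theta)D\alpha_{i-1}q\ge(\alpha_{i-1}-2\theta)P\ge P/2 .$$
By (1), all voters have the true entry for each good seat. By Lemma 5.2(b), they all read the true bin and thresholds of its holder. So after step 2, every sound cell of $B$ records the true entry and bin of every good seat.

*Agreement.* Fix a bit position and an iteration of step 3. Let $p$ be the fraction of the cells of $B$ that are sound and currently hold $1$ in this position. The value $p$ is fixed before the iteration's thresholds and samples are drawn.

By Hoeffding's inequality, the fraction of a voter's samples that are sound cells holding $1$ is within $0.05$ of $p$. Together with (1), this shows that the fraction of samples returning $1$ is within $0.1$ of $p$. There are two consequences.

- If all sound cells hold the same bit, then $p=0$ or $p\ge0.99$. Every voter proposes that bit under either threshold, so the bit persists.
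- At least one of $1/3$ and $2/3$ is at distance more than $0.1$ from $p$. If the iteration belongs to a good seat, all voters use the same fresh threshold. With probability at least $1/2$ it is such a threshold, and then they all propose the same bit.

There are at least $P/2\ge k$ good seats. So the sound cells agree on this position at the end, except with probability $2^{-k}$. This holds for every position. By persistence, the common final state still records the true entry and bin of every good seat.

*Selection.* The set of good seats is fixed before the bins are drawn. Their bins are independent and uniform, even if one node holds several seats, because different seats use different posted numbers. A given bin receives $g/D\le q$ good seats in expectation. It receives fewer than $g/D-\theta q$ with probability at most $e^{-\theta^2q/2}\le e^{-k/2}$.

Thus every bin has at least $(\alpha_{i-1}-3\theta)q=\alpha_iq$ good seats. The selected bin has at most $P/D=q$ seats, so its entries fit in a roster. This proves the claim.

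Level $\ell$ has a single block, which is healthy by Claim 5.3.1. Since $\alpha_\ell=1/2+\delta/4$, Claim 5.3.2 gives the lemma. ∎

**Lemma 5.4.** *Every correct node becomes informed of $R$, and of no other roster. The procedure of Section 4.3 costs one exchange and $\tilde O(n+\sqrt{nX})$ further messages.*

*Proof.* By Lemma 5.2(a), more than $k/2$ witnesses of each correct node are sound. Any roster certified for more than $k/2$ of its witnesses is therefore certified for a sound cell, and equals $R$.

For a reachable node, more than $k/2$ witnesses are both sound and light. It is thus informed in step 1. Since $R$ has a good entry, there is a correct server. There are at most $q$ correct servers, because they all appear on $R$.

In step 2, each correct server receives a certificate for every sound cell from that cell's good members. Hence a correct node becomes informed as soon as its witness list reaches a correct server. In particular, all correct volunteers become informed.

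Let $U_t$ be the set of uninformed correct nodes at the start of iteration $t$. Let $h_t\ge1$ be the number of correct nodes that send $R$ in step 3(a) of this iteration. We have
$$h_t\ge|U_t|2^t/n.\tag{2}$$
This is trivial if the right side is below $1$. If the volunteering probability is $1$, it holds because $2^t<n$. Otherwise the expected number of volunteers is $k$ times the right side, and a Chernoff bound applies.

Suppose $x\in U_t$ hears $b_x$ faulty senders in step 3(a), with $b_x\le2^th_t$. Each of its samples is then a correct sender with probability at least $2^{-t-1}$. Except with probability $e^{-k/2}$, it samples one, contacts a correct server, and becomes informed. Therefore
$$x\in U_{t+1}\quad\Longrightarrow\quad b_x>2^th_t .\tag{3}$$
Since $2^{\ell-1}\ge n/2>f$, nobody is uninformed after the last iteration.

For the cost, note that $\sum_xb_x\le X$. From (2), (3) and $U_{t+1}\subseteq U_t$,
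$$X\ \ge\ |U_{t+1}|\,2^th_t\ \ge\ \big(|U_{t+1}|2^t\big)^2/n .$$
So $|U_t|2^t\le n+2\sqrt{nX}$ for every $t$.

Iteration $t$ has at most $2k|U_t|2^t/n+k$ correct volunteers. Each of them, and each correct server, sends $\tilde O(n)$ messages. Each node of $U_t$ sends $\tilde O(2^t)$ messages in step 3(b). Step 2 costs $\tilde O(n)$. Summing over the iterations gives the bound. ∎

### 5.3 Correctness of the renaming process

**Lemma 5.5.** *If all correct nodes know $R$, the procedure of Section 4.4 gives a strong, order-preserving renaming in $\tilde O(1)$ rounds with $\tilde O(n)$ messages.*

*Proof.* Only the $n$ identities in the network can be signed, so a correct delegate has at most $n$ items per step. By a Chernoff bound, no node receives more than $2k$ of them. Each item reaches a correct node except with probability $2^{-k}$. Hence every item sent by a correct delegate reaches all correct delegates in the same step. This also gives the round and message bounds.

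Suppose a correct delegate accepts an identity in step $r<q$. It has not endorsed that identity before, so in step $r+1$ it sends the identity with $r+1$ distinct endorsements. All correct delegates have then accepted it.

An identity accepted in step $q$ carries $q$ distinct endorsements, one of which is from a correct delegate. That delegate sent it in a valid item in some step up to $q$, so again all correct delegates accept it.

The correct delegates therefore finish with the same set. It contains all correct identities and has at most $n$ elements. Correct delegates occupy more than $q/2$ entries of $R$, so every correct node outputs its rank in this set. ∎

### 5.4 Complexity analysis

**Lemma 5.6.** *The setup and each exchange cost $\tilde O(n+\min\{n\sqrt f,T\})$ messages.*

*Proof.* Let $A_K$ be the set of correct $K$-relays, and let $\Phi_K$ be the sum of the caps of the correct nodes at scale $K$. A Chernoff bound gives
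$$|A_K|\le 2\lambda K|W_{K/2}|/n+k\le3\lambda K.\tag{4}$$
A correct relay sends $\tilde O(n)$ messages in the setup and in each exchange. A node swamped at scale $K/2$ has cap $K/2$, so (4) gives $n|A_K|\le4\lambda\Phi_{K/2}+kn$ for $K\ge2$. Also $n|A_1|\le3\lambda n$.

For its own posts and queries, a node uses $\tilde O(1)$ cells per exchange. Its number of contacts for each is at most its cap. It therefore suffices to bound each $\Phi_K$.

Fix $K$. For a set $A$ of nodes, let $y_x(A)$ be the value that $x$ would compute if it heard exactly the nodes of $A$. This value is monotone in $A$, and adding one node to $A$ raises it by at most $1$.

**Claim 5.6.1.** *For every $A$, we have $\sum_x\min\{y_x(A),K\}=\tilde O(n|A|/K)$.*

Fix $y\ge0$. Each node serves at most $4\mu$ residue classes modulo $K$. So the fraction of $y$-heavy cells is at most
$$\varphi=\frac{4\mu|A|}{K(y+1)}.$$
On each level, the blocks in which more than $1\%$ of the cells are $y$-heavy cover at most $100\varphi M$ cells. By Lemma 3.2(a), a block of level $i$ is watched by at most $(2D+1)2^i$ cells. Hence at most $100(\ell+1)(2D+1)\varphi M$ cells are $y$-troubled.

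A node with $y_x(A)>y$ is a member of at least $\rho\mu$ of these cells. By Lemma 3.1(c), there are $\tilde O\big(n|A|/(K(y+1))\big)$ such nodes. Summing over $y=0,\dots,K-1$ proves the claim.

Let $F$ be the set of faulty nodes. Since $y_x\le y_x(A_K\cup F)$, the claim and (4) give $\Phi_K=\tilde O(n+nf/K)$. Also $\Phi_K\le nK$. Use the latter bound when $K\le\sqrt f$ and the former otherwise. This yields $\Phi_K=\tilde O(n+n\sqrt f)$.

Next let $t_x$ be the number of faulty nodes that announced to $x$ at scale $K$. Then $y_x\le y_x(A_K)+t_x$ and $\sum_xt_x\le T$. The claim and (4) now give $\Phi_K=\tilde O(n)+T$. ∎

### 5.5 Proof of main theorem

*Proof of Theorem 1.2.* The fixed schedule consists of the setup, $\tilde O(1)$ exchanges, and $O(\ell)$ further steps of $\tilde O(1)$ rounds each. By Lemmas 5.3 and 5.4, all correct nodes obtain $R$, whose identities form the required list.

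We have $\sqrt{nX}\le n+\min\{n\sqrt f,T\}$, so Lemmas 5.4 and 5.6 give the first cost bound. We also have $\sqrt{nX}\le n+n^{1/3}X^{2/3}$, so Lemma 5.4 and Lemma B.1 give the second. Each message has $O(\log n)$ bits. ∎

*Proof of Theorem 1.1.* Combine Theorem 1.2 with Lemma 5.5. ∎

*Proof of Corollary 1.3.* The delegates announce themselves and broadcast their inputs to one another as in Section 3.2. They choose $1$ if more than $q/2$ roster entries broadcast $1$, and $0$ otherwise. They send this bit to all nodes, each of which outputs the bit reported by more than $q/2$ entries. Agreement and validity hold because correct delegates occupy more than $q/2$ entries. The extra cost is $\tilde O(n)$. ∎

## Appendix A: Existence of the Fixed Structures

*Proof of Lemma 3.1.* Put each cell into each $\Gamma(x)$, $x\in[N]$, independently with probability $\mu/n$. The expected size of $\Gamma(x)$ is below $2\mu$. So (a) fails with probability at most $Ne^{-2\mu/3}<1/2$.

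For $S\subseteq[N]$ and a set $J$ of cells, let $e(S,J)$ count the pairs $(x,j)\in S\times J$ with $j\in\Gamma(x)$. Its mean is $m=\mu|S||J|/n$. Consider the inequality
$$|e(S,J)-m|\le\epsilon m+\kappa(|S|+|J|).\tag{5}$$
Write $u$ for its right side. Since $m\le u/\epsilon$, Bernstein's inequality bounds the probability that (5) fails by
$$2\exp\Big(-\frac{u^2}{2m+2u/3}\Big)\le2e^{-\epsilon u/3}\le2N^{-4(|S|+|J|)}.$$
There are at most $N^{2(s+t)}$ pairs with $|S|=s$ and $|J|=t$. The failure probabilities, summed over $s,t\ge1$, total less than $1/2$. Fix a map satisfying (a) and all instances of (5).

(b) Let $J$ be either of the two exceptional sets. By (5), $2\epsilon\mu|J|\le\epsilon\mu|J|+2\kappa M$. Hence $|J|\le2\kappa M/(\epsilon\mu)\le\beta M$.

(c) The claim is trivial if $|J|\ge\rho n/4$. Otherwise let $S$ be the set of nodes in question. By (5),
$$\rho\mu|S|\le e(S,J)\le\rho\mu|S|/2+\kappa(|S|+|J|).$$
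Since $\rho\mu\ge4\kappa$, this gives $|S|\le|J|$.

(d) The exceptional set $J$ is a union of $|J|K/M$ residue classes modulo $K$. Each is served by fewer than $\rho n/(16K)$ nodes of $W$. By (a),
$$e(W,J)\le\frac{|J|K}{M}\cdot\frac{\rho n}{16K}\cdot4\mu\le\frac{\rho\mu|J|}{4}.$$
By (5), $e(W,J)\ge\rho\mu|J|/2-2\kappa M$. Hence $|J|\le8\kappa M/(\rho\mu)\le\beta M$. ∎

*Proof of Lemma 3.2.* Let level $i$ have $m$ blocks, and choose all their children independently and uniformly among the $2m$ blocks of level $i-1$. Each block occurs $D/2$ times in expectation, so (a) fails with probability at most $2me^{-D/6}$.

Fix a marking as in (b). A given block has more than $2\theta D$ marked children with probability at most $e^{-\theta D/3}$. So more than $\theta m/2$ blocks do with probability at most $2^me^{-\theta^2Dm/6}\le2^me^{-km/6}$. There are at most $4^m$ markings. For large $C$, the total failure probability is below $1$. ∎

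## Appendix B: Alternative Choice of Contacts

The second algorithm replaces steps 2 and 3 of the setup as follows. Let $a_x$ be the number of announcements that $x$ heard at scale $K$.

- If $a_x>K^{3/2}$, then $x$ is swamped. It regards every cell as heavy and troubled, and has no contacts at this scale.
- Otherwise $x$ regards every cell as light and untroubled. It selects each announcer independently with probability $K^{-1/2}$. The selected nodes are its contacts for every cell.

**Lemma B.1.** *With this rule, Lemma 5.1 still holds, and the setup and each exchange cost $\tilde O(n+n^{1/3}X^{2/3})$ messages.*

The proofs of Lemmas 5.2–5.5 use the choice of contacts only through Lemma 5.1, so they apply unchanged.

*Proof.* Nobody is swamped once $K\ge n^{2/3}$. Hence $K^*<2n^{2/3}$ and $\lambda K^*/n<1$. Since $|W_{K^*/2}|\ge\rho n$, the expected number of correct $K^*$-relays is at least $16kK^*$, and there are at least $8kK^*$ of them.

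Two correct nodes that are not swamped both select a given relay with probability at least $1/K^*$. They share no correct relay with probability at most $e^{-8k}$. This proves Lemma 5.1(a), with every cell live. Part (b) holds because only the fewer than $\rho n$ swamped nodes have troubled cells.

For the cost, fix $K$ and keep the notation of Lemma 5.6. Inequality (4) still holds, and $a_x=|A_K|+t_x$. Since $\sum_xt_x\le X$, concavity gives
$$\sum_xt_x^{2/3}\le n^{1/3}X^{2/3}.$$

If $x$ is swamped, then $K^{3/2}<3\lambda K+t_x$. So either $K<36\lambda^2$ or $K<(2t_x)^{2/3}$. Therefore $K|W_K|=\tilde O(n+n^{1/3}X^{2/3})$. By (4), the same bound holds for $n|A_K|$ at every scale, which covers the work of the relays.

If $x$ is not swamped, it has at most $2a_x/\sqrt K+k$ contacts. Because $t_x\le K^{3/2}$, we have $a_x/\sqrt K\le|A_K|+t_x^{2/3}$. Summing over nodes and scales completes the proof. ∎
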